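# Self-Calibration of Cooperative Manipulators from Joint Encoders Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether two revolute manipulators that rigidly hold a common object can learn their entire geometry from their joint encoders, with no nominal model and no other sensor. At best this is possible up to a similarity of space. Assume that each arm has a Jacobian of rank six at a reference posture, and that no two consecutive axes of the closed chain coincide. We prove that the motion near this posture determines all joint axes up to similarity, among all full-rank models, if and only if the chain lies outside two explicit families. For six-joint arms satisfying seven determinant conditions, we compute the axes by linear algebra from fifteen generic measurements of joint velocity and acceleration at one posture. No initial guess is used, and the error is of first order in small measurement errors. Finally, almost every closed chain with $n\ge7$ revolute joints is determined up to similarity by an arbitrarily small open piece of its motion, and seven is the least such number.

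## 1 Introduction

When two manipulators carry one rigid payload, their joints can no longer move independently. A controller that shares the load needs an accurate model of this coupling. The coupling is also a source of information, because each arm acts as a measuring device for the other.

Aghili [1] uses this information in a self-tuning controller. Two cascaded estimators recover the relative orientation and displacement of the end-effectors from joint measurements. The forward kinematics of both arms must be known, and the stability proof needs a small initial parameter error. We ask how much prior kinematic knowledge is really necessary.

Calibration from the joint readings of a closed chain goes back to Bennett and Hollerbach [2, 3], who treated dual and redundant manipulators. Their method fits the closure equations iteratively from a nominal model, and their identifiability analysis concerns the rank of the linearized equations. The approach was extended and organized in [4, 5]. Recent work on dual-arm systems adds cameras or contact constraints [6]. Huang *et al.* [7] calibrate both arms together from camera measurements. Their certified global initialization covers the coordinate transformations, while the arm geometry is refined from nominal values. A rank test cannot exclude a second, distant geometry that produces the same encoder data. To our knowledge, neither a global uniqueness theorem nor a direct solution was available for the encoder-only problem with all axes unknown.

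This paper gives both, for rigid chains with revolute joints.

1. Theorem 1 is a necessary and sufficient condition for two cooperating arms to be globally identifiable up to similarity among full-rank models. It covers every pair of rank-six arms, including redundant arms and special industrial geometries, provided consecutive axes of the chain are distinct.
2. Theorem 2 is a direct estimator for two six-joint arms, under seven determinant conditions that can be checked from the data. It estimates the Lie bracket of the rigid motion group, which enters the data linearly, and reads the axes from the bracket.
3. Theorem 3 shows that for almost every geometry one degree of mobility suffices. This includes a seven-joint arm with its end-effector clamped.

Several ingredients are borrowed. The bracket form of acceleration kinematics is classical [8]. The idea that compensating movements reveal the Euclidean group appears in [9]. Theorem 3 uses the complex limit configurations called bonds [10], in particular the far connections studied by Li and Schicho [11] for the mobility of six-joint loops. Here we prove that these bonds exist on generic longer loops and that they determine the geometry.

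## 2 Self-Calibration with Unknown Kinematics

### 2.1 Kinematic Model

Write rigid motions as $g=(R,p)\in SE(3)$ and twists as $(\omega,v)\in\mathfrak g=\mathfrak{se}(3)$, with
$$[(\omega,v),(\tilde\omega,\tilde v)]=(\omega\times\tilde\omega,\ \omega\times\tilde v+v\times\tilde\omega).$$
A revolute joint is an oriented line, represented by its *joint twist* $(\omega,r\times\omega)$, where $\|\omega\|=1$ and $r$ is a point of the line. Joint angles are measured from a reference posture at which the chain is closed, so encoder offsets play no role. If $\xi_1,\dots,\xi_n$ are the joint twists at that posture, the closure equation is
$$F(q):=\exp(q_1\xi_1)\cdots\exp(q_n\xi_n)=I. \tag{1}$$

A *model* is any other list $\xi'_1,\dots,\xi'_n$ of joint twists. Primes always refer to the model. A model is *consistent* if $F'(q)=I$ for all solutions of (1) near $q=0$. It is *full-rank* if its twists span $\mathfrak g$.

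Angles cannot reveal position, size or handedness. Let $\Phi_c(R,p)=(R,cp)$, acting on twists by $(\omega,v)\mapsto(\omega,cv)$. This is a homomorphism, so
$$\xi_i'=\mathrm{Ad}(h)\,\Phi_c\,\xi_i,\qquad h\in SE(3),\ c\in\mathbb R, \tag{2}$$
is always a consistent model. For $c\neq0$ we call it *similar* to the chain; negative $c$ gives a mirror image. The chain is *identifiable* if every consistent full-rank model is similar to it. One known nonzero link length and the handedness then fix the geometry.

For two arms with twists $a_1,\dots,a_m$ and $b_1,\dots,b_{\bar m}$, listed from base to tool, the closure equation becomes
$$F_a(q_a)=F_b(q_b),$$
where each side is a product as in (1). We call $a_1,b_1$ the *base axes* and $a_m,b_{\bar m}$ the *tool axes*. All twists are unknown. We make two assumptions.

- **A1.** The twists of each arm span $\mathfrak g$ at the reference posture.
- **A2.** Consecutive axes of each arm are distinct lines, and so are the two base axes and the two tool axes.

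The group of rotations about a point will be called *spherical*. The group of motions parallel to a plane will be called *planar*. We use the same words for their Lie algebras.

**Proposition 1.**
*(i) The twists of two distinct lines generate a spherical algebra if the lines meet, a planar algebra if they are parallel, and $\mathfrak g$ if they are skew.*
*(ii) Every nonzero Lie algebra endomorphism of $\mathfrak g$ has the form $\mathrm{Ad}(h)\Phi_c$.*
*(iii) An injective homomorphism from a spherical or planar algebra into $\mathfrak g$ that sends some joint twist to a joint twist is the restriction of some $\mathrm{Ad}(h)\Phi_c$ with $c>0$.*

*Proof:* By the Levi–Malcev theorem, every subalgebra isomorphic to $\mathfrak{so}(3)$ is spherical. Also, every automorphism of $\mathfrak{so}(3)$ is a rotation.

(i) The first two cases are direct. In the third, the generated algebra projects onto $\mathfrak{so}(3)$, so it contains all translations or none. If it contained none it would be spherical, and the lines would meet.

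(ii) The rotations about the origin form a simple algebra and generate $\mathfrak g$ as an ideal, so they are mapped injectively. After composing with some $\mathrm{Ad}(h)$, they are fixed. Rotational equivariance then gives $(0,v)\mapsto(c_0v,cv)$. Translations commute, so $c_0=0$.

(iii) The spherical case follows from the opening remarks. In the planar case, choose coordinates and move the image so that the joint twist $a=(z,0)$ is fixed. The image $y$ of a translation normal to $z$ satisfies $[a,[a,y]]=-y$ and $[y,[a,y]]=0$. The first equation makes both components of $y$ normal to $z$, and the second makes its angular component zero. The map on these translations commutes with rotations about $z$, so it is a rotation times a positive scalar. ∎

### 2.2 Global Identifiability

There are two exceptional families.

**Type I.** There are a point $P$ of the base and a point $Q$ of the object with the following properties. Each arm has a joint, its *elbow*, such that all earlier axes pass through $P$ and all later axes pass through $Q$. In each arm, $P$ and $Q$ lie on one circle about the elbow axis. The two circles have the same radius.

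**Type II.** Each arm consists of three consecutive runs of parallel axes. The unit directions of the runs are $z,\omega_a,\nu$ in one arm and $z,\omega_b,\nu$ in the other, and
$$\omega_a\parallel\omega_b\qquad\text{or}\qquad (z\cdot\omega_b,\ \nu\cdot\omega_b)=\pm(\nu\cdot\omega_a,\ z\cdot\omega_a). \tag{3}$$
The second alternative says that the four directions, suitably oriented, form a spherical quadrilateral with equal opposite sides, as do the axes of a Bennett linkage [12].

**Theorem 1.** *Two arms satisfying A1 and A2 are identifiable if and only if they are of neither Type I nor Type II.*

For example, the arms are identifiable whenever the base axes or the tool axes are skew. Two floor-mounted arms with vertical base axes are identifiable, for every grasp allowed by A1 and A2, if one of them has at least four maximal runs of parallel axes.

*Proof:* Take a consistent full-rank model. By A1, $F_a$ and $F_b$ are submersions at $0$. Let $\varphi$ be $F_b'$ composed with a local analytic section of $F_b$. Consistency gives first $F_a'=\varphi\circ F_a$ and then $F_b'=\varphi\circ F_b$ near $0$. The differential of $\varphi$ at $I$ sends each joint twist to the corresponding model twist, so it is invertible. All group identities below are local, and $\varphi$ is considered on a small connected neighborhood.

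Turning the first joint of arm $a$ gives
$$\varphi(\exp(\theta a_1)g)=\exp(\theta a_1')\,\varphi(g),$$
and the same holds for $b_1$. Thus $\varphi$ carries the right-invariant vector fields of $a_1,b_1$ to those of $a_1',b_1'$. It does the same for all their brackets. Hence $\varphi(sg)=\sigma(s)\varphi(g)$, where $s$ ranges over the group $S$ generated by the base axes and $\sigma$ is a local homomorphism with injective differential. Likewise $\varphi(gt)=\varphi(g)\tau(t)$ on the group $T$ generated by the tool axes.

If either pair is skew, Proposition 1(i) shows that $\varphi$ is a local homomorphism. The model is then similar by Proposition 1(ii). From now on, each of $S$ and $T$ is spherical or planar.

*Normalization.* If $S$ is spherical, put the base origin at its center $P$. Otherwise let $z$ be its unit normal. If $T$ is spherical, put the object origin at its center $Q$. Otherwise let $\nu_0$ be its unit normal in the object frame. Let $g=(R,p)$ now denote the pose of the object frame, express $T$ in that frame, and put $\nu=R\nu_0$.

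The pose of the model's object frame is a function $\psi(g)=(R',p')$, which differs from $\varphi$ only by constant factors. The model is similar exactly when
$$\psi(g)=h_1\Phi_c(g)h_2 \tag{4}$$
for some constants. Put $W=R'R^T$.

By Proposition 1(iii), the model's frames can be chosen so that $\psi(sgt)=\Phi_c(s)\psi(g)\Phi_{\tilde c}(t)$ with $c,\tilde c>0$. The scale acts trivially on a spherical group. If both groups are planar, translation along $z\times\nu$ belongs to both $S$ and $gTg^{-1}$. This gives $c\,(z\times\nu)=\tilde c\,W(z\times\nu)$, so $c=\tilde c$. In every case, after rescaling the model,
$$\psi(sgt)=s\,\psi(g)\,t. \tag{5}$$
If $sg=gt$, then $s\psi(g)=\psi(g)t$. Applying this to $S\cap gTg^{-1}$ gives the following identities.

| $S$ | $T$ | Common motion | Identities | Invariant $\delta$ |
|---|---|---|---|---|
| planar | spherical | rotation about the line through $Q$ along $z$ | $Wz=z$, $\ p'-p\parallel z$ | $z\cdot p$ |
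| spherical | spherical | rotation about $PQ$ | $Wp=p$, $\ p'\parallel p$ | $p\cdot p$ |
| planar | planar | translation along $z\times\nu$ | $W(z\times\nu)=z\times\nu$ | $z\cdot\nu$ |

The fourth combination reduces to the first by exchanging base and object. Near a general pose, the orbits $SgT$ are the five-dimensional level sets of $\delta$.

*Arcs.* Start from any nearby posture of one arm and turn a single joint. The true and model poses describe *arcs*
$$\begin{aligned}R(\theta)&=R_\omega(\theta)R(0),& p(\theta)&=u+R_\omega(\theta)v,\\ R'(\theta)&=R_{\omega'}(\theta)R'(0),& p'(\theta)&=u'+R_{\omega'}(\theta)v',\end{aligned} \tag{6}$$
where $R_\omega(\theta)$ is rotation about $\omega$, $v\perp\omega$ and $v'\perp\omega'$. Call an arc *transversal* if $\delta$ is not constant on it. Such arcs exist by A1. The orbits through a transversal arc fill an open set. By analyticity, an identity that is preserved by (5) and holds on one transversal arc holds everywhere.

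For a trigonometric polynomial $x(\theta)$, let $x_+$ be its coefficient of $e^{i\theta}$. Extend the dot product bilinearly to $\mathbb C^3$. Let $L_\omega$ be the $i$-eigenspace of $x\mapsto\omega\times x$. It is a null line, it determines $\omega$, and it contains $p_+$.

Suppose that $W(\theta)$ fixes $x(\theta)$, and that $x(\theta)$ and $R_\omega(-\theta)x(\theta)$ both have degree at most one. Then
$$W(0)R_\omega(-\theta)x(\theta)=R_{\omega'}(-\theta)x(\theta).$$
This has two consequences.

- **(a)** The coefficient of $e^{2i\theta}$ on the right vanishes, which means $x_+\perp L_{\omega'}$.
- **(b)** If $\omega'=\omega$ and $R_\omega(-\theta)x(\theta)$ takes two independent values, then $W=I$ on the arc. For a transversal arc, $W=I$ everywhere.

*The mixed case.* Let $S$ be planar and $T$ spherical. On a transversal arc, $v\ne0$ and $\omega\nparallel z$. By the table, $p'_+=p_++\kappa z$ with $\kappa\in\mathbb C$. Both $p_+$ and $p'_+$ are null, so $\kappa=0$ or $\kappa=-2z\cdot p_+$.

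In the second case $p'_+=-Zp_+$, where $Z$ is the half-turn about $z$. Replace $\psi$ by $Z\Phi_{-1}(\psi)$. This changes the model by a similarity, preserves (5), and reduces to the first case. Thus $p'_+=p_+\neq0$, so $\omega'=\omega$ and $v'=v$. By (b) with $x=z$, we have $W=I$. Therefore $\psi(R,p)=(R,p+\lambda z)$ on the arc for a constant $\lambda$. This holds everywhere and is of the form (4).

Appendix A shows that, for two spherical groups, a dissimilar model exists exactly in Type I. Appendix B shows that, for two planar groups, one exists exactly in Type II. By A2 these types occur in no other case. ∎

### 2.3 Parameter Estimation

Let both arms have six joints and satisfy A1. Put $J_a=[a_1\cdots a_6]$ and $J_b=[b_1\cdots b_6]$. Suppose the chain passes through the reference posture with joint velocities $u=\dot q_a$ and $w=\dot q_b$. Equality of the two end-effector twists gives the first regression,
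$$w=Ku,\qquad K=J_b^{-1}J_a. \tag{7}$$
One more derivative gives [8]
$$J_a\ddot q_a+\sum_{i<j}u_iu_j[a_i,a_j]=J_b\ddot q_b+\sum_{i<j}w_iw_j[b_i,b_j].$$

Use the unknown twists $b_1,\dots,b_6$ as a basis of $\mathfrak g$. In this basis every joint twist is known: $b_i$ is the unit vector $e_i$, and $a_i$ is the column $k_i$ of $K$. The only unknown is the bracket, which is the $6\times15$ matrix $C$ defined by $C(x\wedge y)=J_b^{-1}[J_bx,J_by]$. We obtain the second regression,
$$\ddot q_b-K\ddot q_a=C\,\chi(u),\qquad \chi(u)=\sum_{i<j}\big(u_iu_j\,k_i\wedge k_j-w_iw_j\,e_i\wedge e_j\big)\in\Lambda^2\mathbb R^6. \tag{8}$$

Once $C$ is known, proceed as follows.

1. Form $\langle x,y\rangle=-\tfrac14\operatorname{tr}(\operatorname{ad}x\operatorname{ad}y)$ and its null space $\mathfrak r$. Choose orthonormal $x_1,x_2$ and put $x_3=[x_1,x_2]$.
2. Find $t_i\in\mathfrak r$ such that $r_i=x_i+t_i$ satisfy $[r_1,r_2]=r_3$ and its cyclic versions. These equations are linear because $[\mathfrak r,\mathfrak r]=0$.
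3. Choose a nonzero $p_3\in\mathfrak r$ with $[r_3,p_3]=0$. Put $p_1=[r_2,p_3]$ and $p_2=[p_3,r_1]$.
4. Output the coordinates of the vectors $k_i$ and $e_i$ in the basis $(r_1,r_2,r_3,p_1,p_2,p_3)$.

**Theorem 2.** *Let two six-joint arms satisfy A1. Suppose that each of*
$$(a_1,\dots,a_5,b_1),\quad(a_2,\dots,a_6,b_6),\quad(a_3,\dots,a_6,b_5,b_6),\quad(a_1,a_2,a_3,b_1,b_2,b_3) \tag{9}$$
*is a basis of $\mathfrak g$, and that the same holds with $a$ and $b$ exchanged. Then, for almost every choice of fifteen velocities $u$, the measurements determine $K$ and $C$ through (7) and (8), and steps 1–4 return a model similar to the true chain. For a fixed such experiment, sufficiently small errors of size $\eta$ in the velocities and accelerations change the output by $O(\eta)$.*

These seven conditions concern minors of the measured matrix $[K\ I]$. They hold for almost every geometry. They do not require the six wrist axes to be independent, which always fails for two spherical wrists.

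*Proof:* We first show that the vectors $\chi(u)$ span $\Lambda^2\mathbb R^6$. A linear functional that annihilates them is an alternating form $\Omega$ on $\mathfrak g$ with
$$\sum_{i<j}u_iu_j\,\Omega(a_i,a_j)=\sum_{i<j}w_iw_j\,\Omega(b_i,b_j)\qquad\text{whenever }J_au=J_bw. \tag{10}$$
Define a bilinear form $B_a$ by $B_a(a_i,a_j)=\Omega(a_i,a_j)$ for $i<j$ and $B_a(a_i,a_j)=0$ for $i\ge j$. Define $B_b$ in the same way. Both have antisymmetric part $\Omega/2$, and (10) says that their symmetric parts agree. Hence they are one form $B$, and
$$B(a_i,a_j)=B(b_i,b_j)=0\qquad(i\ge j).$$

Thus $a_6,b_6$ lie in the left kernel of $B$, and $a_1,b_1$ lie in its right kernel. The functional $B(a_5,\cdot)$ vanishes on the first basis in (9), so $a_5$ is in the left kernel. By symmetry so is $b_5$. Now $B(\cdot,a_2)$ vanishes on the second basis and $B(\cdot,a_3)$ on the third. Hence $a_2,a_3$, and by symmetry $b_2,b_3$, lie in the right kernel. That kernel contains the fourth basis, so $B=0$ and $\Omega=0$.

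The determinant of fifteen regressors is therefore a nonzero polynomial in the fifteen velocities. For almost every choice it does not vanish, and the velocities span $\mathbb R^6$. This determines $K$ and then $C$.

On $\mathfrak g$, the form in step 1 is the dot product of the angular components, so $\mathfrak r$ consists of the translations. Step 2 is solvable, for instance by cancelling the linear components of the $x_i$. Any solution spans a spherical algebra, so the $r_i$ are the unit rotations about the axes of a right-handed frame. The $p_i$ are the unit translations along these axes, multiplied by a common nonzero scalar. The output therefore has the form (2) with $c\ne0$.

For perturbed data, solve (7) and (8) by least squares. Compute each later null space or solution by a singular value decomposition truncated at its known exact rank. Make the free choices by projecting or orthonormalizing fixed vectors. Each operation is smooth near the exact data, which gives the error bound. ∎

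### 2.4 Chains with Fewer Joints

The preceding arguments use six degrees of mobility. For a general geometry, one is enough.

**Theorem 3.** *Let $n\ge7$. For almost every list of $n$ joint twists, every consistent model of (1), full-rank or not, has the form (2). In particular, almost every such chain is identifiable.*

The proof is in Appendix C. For $2\le n\le6$, almost every list of twists is linearly independent. Then $q=0$ is an isolated solution of (1) and every model is consistent. So the bound seven is sharp.

Finitely many postures suffice in Theorems 1 and 3, by a dimension count of the kind used in [13].

**Proposition 2.** *Let a full-rank chain with $n\geq 7$ joints be identifiable, and let $U$ be a small connected neighborhood of $0$ in its configuration manifold. For almost every choice of $4n+1$ postures in $U$, every full-rank model that closes at all of them is similar to the chain.*

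*Proof:* In the coordinates $\tan(q_i/2)$, all sets involved may be taken semialgebraic. Put $d=\dim U$ and $N=4n+1$. Dissimilar full-rank models form a set of dimension at most $4n$. Each closes on a proper analytic subset of $U$, of dimension at most $d-1$. The $N$-tuples at which some such model closes thus form a set of dimension at most $4n+N(d-1)<Nd$. ∎

### 2.5 Design of Coordination Control

A similarity does not change $K(q)=J_b(q_b)^{-1}J_a(q_a)$. With exact data, the experiment of Theorem 2 therefore gives this matrix wherever arm $b$ is nonsingular, and no length has to be measured.

Put $E=[I\ \ K^T]^T$, so that $\dot q=E\dot q_a$. Suppose the joint-space inertia $M>0$ and the bias torque $h$ of the loaded system are known. Eliminating the constraint forces gives $E^T(M\ddot q+h)=E^T\tau$. With $e=q_a-q_d$, the standard projected inverse dynamics law is
$$\tau=E(I+K^TK)^{-1}E^T\Big[M\big(E(\ddot q_d-G_d\dot e-G_pe)+\dot E\dot q_a\big)+h\Big].$$
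Since $E^TME>0$, it yields $\ddot e+G_d\dot e+G_pe=0$ as long as arm $b$ stays nonsingular. Since $\tau$ lies in the range of $E$, it has the least Euclidean norm among the joint torques that produce this motion. All the kinematics in this law comes from the encoders, without the known forward kinematics or the initial estimate required in [1].

## 3 Conclusions

Two rank-six revolute arms with distinct consecutive axes determine each other's geometry up to similarity, among full-rank models, except in two explicit families. For six-joint arms satisfying (9) and its symmetric counterpart, the geometry follows from two linear regressions at one posture. For almost every single loop, seven joints already give global uniqueness.

The results assume rigid links and grasps and known encoder gains. The noise bound is local, and we have not studied its constant or tested the estimator on hardware. The classification does not cover chains with coincident consecutive axes, and the number of postures in Proposition 2 is not claimed to be optimal.

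## Appendix A

Let $S$ and $T$ be spherical. On a transversal arc (6), both $v$ and the component $u_\perp$ of $u$ normal to $\omega$ are nonzero. By (a) with $x=p$, the nonzero null vector $p_+$ is orthogonal to $L_{\omega'}$. Orthogonal null vectors in $\mathbb C^3$ are proportional, so $\omega'=\omega$. By (b), $W=I$.

Write $p'=\lambda(\theta)p$ with $\lambda$ real. If $\lambda$ is constant on one transversal arc, then $\psi=\Phi_\lambda$ and the model is similar. Suppose the model is dissimilar, so that $\lambda$ is nonconstant on every transversal arc. Identifying $\omega^\perp$ with $\mathbb C$ gives
$$\lambda=\frac{u'_\perp+v'e^{i\theta}}{u_\perp+ve^{i\theta}},\qquad u'\cdot\omega=\lambda\,u\cdot\omega .$$
The second equation gives $u\cdot\omega=0$. The first defines a Möbius map taking the unit circle to $\mathbb R\cup\{\infty\}$, so its pole lies on that circle. Hence the circle $p(\theta)$ passes through the origin $P$.

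Let $r$ be the radius of this circle and $\vartheta$ the angle on it measured from $P$. Then $\|p\|=2r|\sin(\vartheta/2)|$, and the Möbius map is a nonconstant real affine function of $\cot(\vartheta/2)$. Where $0<\|p\|<2r$, we get locally
$$\lambda=\alpha+\beta\sqrt{4r^2/\|p\|^2-1},\qquad\beta\ne0. \tag{11}$$

In either arm, let $k$ be the first joint whose axis misses $P$, and $l$ the last whose axis misses $Q$. Two spherical algebras span at most five dimensions, so A1 gives $k\le l$.

Suppose $k<l$. Joint $l$ moves $Q$ on a circle, so $Q$ is off axis $k$ for a dense set of nearby postures. At those postures the arc of joint $k$ is transversal. Thus $Q$ lies on the circle through $P$ about axis $k$, and by continuity this holds at all nearby postures. The circle traced by $Q$ under joint $l$ must be this same circle, so axes $k$ and $l$ always coincide. If $l=k+1$, this contradicts A2. If $l>k+1$, joint $k+1$ leaves that line fixed and so has the same axis, again contradicting A2. Therefore $k=l$, and each arm has an elbow.

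By A1, $P\ne Q$ and each elbow changes $\|p\|$ to first order at the reference posture. By (5), $\psi(R,p)=(R,\lambda(\|p\|)p)$. The function $\lambda$ has the form (11) for the radii of both arms. As a function of $\|p\|^{-2}$, its only finite branch point is $1/(4r^2)$, so the radii agree. The chain is of Type I.

Conversely, for a Type I chain define $\psi(R,p)=(R,\lambda p)$ by (11), with $\alpha=1$ and small $\beta\neq0$. A1 gives $0<\|p\|<2r$ at the reference pose, so $\psi$ is a local diffeomorphism. It satisfies (5). The identity
$$\cot(\vartheta/2)\,(1-e^{i\vartheta})=-i\,(1+e^{i\vartheta})$$
shows that it maps each elbow arc to a rotation about a fixed line through the same angle. All other joints lie in $S$ or $T$. Hence $\psi$ transforms both arms into revolute arms, which form a consistent full-rank model. A map (4) that preserves $R$ has position part $cp+u_0+Rv_0$. Since $\lambda$ is not constant, $\psi$ is not of that form. ∎

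## Appendix B

Let $S$ and $T$ be planar. On an arc, $\gamma_1=z\cdot\omega$ and $\gamma_2=\nu\cdot\omega$ are constant. The arc is transversal exactly when $|\gamma_1|,|\gamma_2|<1$. Put $y=\omega\cdot(z\times\nu)$. Then $d\delta/d\theta=-y$, and the Gram determinant gives
$$y^2=(1-\gamma_1^2)(1-\gamma_2^2)-(\delta-\gamma_1\gamma_2)^2. \tag{12}$$
On a transversal arc, this quadratic in $\delta$ has two simple roots.

*Rotations.* Suppose some transversal arc has $(\gamma_1,\gamma_2)\ne(0,0)$. By (a) with $x=z\times\nu$, the line $L_{\omega'}$ lies in the plane spanned by $z$ and $L_\omega$. The null lines of this plane are $L_\omega$ and $ZL_\omega$, so $\omega'=\omega$ or $\omega'=Z\omega$. In the second case replace $\psi$ by $Z\Phi_{-1}(\psi)Z_0$, where $Z_0$ is the half-turn about $\nu_0$. This preserves (5) and makes $\omega'=\omega$.

The vectors $(R_\omega(-\theta)z)\times\nu(0)$ are all parallel only if the circle $R_\omega(-\theta)z$ lies in a plane through the origin containing $\nu(0)$. That would force $\gamma_1=\gamma_2=0$. So (b) gives $W=I$ everywhere.

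*Translations.* Assume $W=I$. The translations normal to $z$ and those normal to $\nu$ together span $\mathbb R^3$ at a general pose. Hence (5) gives $\psi(R,p)=(R,p+f(R))$. It also shows that, where $z\nparallel\nu$, the products of $f$ with $z$, $\nu$ and $z\times\nu$ are locally functions of $\delta$ alone.

On a transversal arc, (6) expresses $f$ as a constant vector plus a vector rotating about $\omega$. Therefore
$$f=x_1\,\omega+x_2\,z\times\omega+x_3\,\nu\times\omega+x_4\,z+x_5\,\nu \tag{13}$$
with real constants $x_i$. Equivalently,
$$\begin{aligned}z\cdot f&=x_3y+x_1\gamma_1+x_4+x_5\delta,\\ \nu\cdot f&=-x_2y+x_1\gamma_2+x_5+x_4\delta,\\ (z\times\nu)\cdot f&=x_1y+x_2(\gamma_2-\gamma_1\delta)+x_3(\gamma_2\delta-\gamma_1).\end{aligned} \tag{14}$$
If $x_1=x_2=x_3=0$, then $\psi$ has the form (4). So a dissimilar model has $(x_1,x_2,x_3)\ne0$ on every transversal arc.

For such a model, compare two neighboring arcs that cover a common interval of $\delta$ and have $y,\tilde y\ne0$. The functions (14) agree, so they have the same branch points. By (12),
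$$\tilde\gamma_1\tilde\gamma_2=\gamma_1\gamma_2,\qquad\tilde\gamma_1^2+\tilde\gamma_2^2=\gamma_1^2+\gamma_2^2. \tag{15}$$
Choose the sign of $\tilde\omega$ in (13) so that $\tilde y=y$, and put $d_i=\gamma_i-\tilde\gamma_i$. The functions $1,\delta,y$ are linearly independent. Thus the two versions of (14) agree exactly when $\tilde x_i=x_i$ for all $i$ and
$$x_1d_1=x_1d_2=0,\qquad x_2d_2=x_3d_1,\qquad x_2d_1=x_3d_2. \tag{16}$$
This system has a nonzero solution exactly when $d_1^2=d_2^2$.

By (15), $\tilde\gamma$ is $\pm(\gamma_1,\gamma_2)$ or $\pm(\gamma_2,\gamma_1)$. If $\tilde\gamma=\gamma$, then $\tilde\omega=\omega$ and $d=0$. If $\tilde\gamma=\pm(\gamma_2,\gamma_1)$, then $d_1^2=d_2^2$ always holds. If $\tilde\gamma=-\gamma$, it holds only when $\gamma_1=\pm\gamma_2$, which falls under the preceding case. So (15), together with a nonzero solution of (16), is equivalent to condition (3) for $\omega,\tilde\omega$.

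*Necessity.* Suppose a dissimilar model exists. In either arm, let $k$ be the first joint not parallel to $z$, and $l$ the last not parallel to $\nu$. The joint directions $\omega_i$ span $\mathbb R^3$, so $k\le l$.

Suppose joints $k,\dots,l$ are not all parallel, and let $j$ be the first of them not parallel to joint $k$. Turning joint $j$ changes $\nu\cdot\omega_k$ unless $\omega_j\parallel\nu$. This parallelism fails if $j=l$, and is destroyed by turning joint $l$ if $j<l$. So, for joint $k$, the number $\gamma_2$ is a nonconstant analytic function of the posture, while $\gamma_1$ is constant with $|\gamma_1|<1$. At a general posture its arc is transversal, with $\gamma_2\ne0$ and $y\ne0$. We may therefore assume $W=I$. But arbitrarily close postures give different values of $\gamma_2^2$, contradicting (15).

Thus each arm has three runs. By A1, its three directions are independent, so $y\ne0$ for the middle run. If $\omega_a\parallel\omega_b$, the chain is of Type II. Otherwise one of these directions is not parallel to $z\times\nu$, so we may again assume $W=I$. Comparing middle arcs of the two arms through the reference pose gives (3).

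*Sufficiency.* For a Type II chain, take a nonzero solution of (16) and $x_4=x_5=0$. Define $f$ by (14), and put $\psi(R,p)=(R,p+f(R))$. Then (13) holds throughout the nearby motion of both arms, with $\omega$ the middle direction.

The vector $x_1\omega+x_2z\times\omega$ is fixed in the link just before the middle run. The vector $x_3\nu\times\omega$ is fixed in the link just after it. Inserting these translations into those links gives a revolute arm with pose $\psi(g)$. The two modified arms form a consistent model, which is full-rank because $\psi$ is a local diffeomorphism.

If $\psi$ had the form (4), then $f=u_0+Rv_0$, and (5) would force $u_0\parallel z$ and $v_0\parallel\nu_0$. All the functions in (14) would be affine in $\delta$. This contradicts $(x_1,x_2,x_3)\ne0$. ∎

## Appendix C

We prove the following for almost every list $\xi$ and almost every posture $q^*$: if $F'$ is constant on the level set of $F$ near $q^*$, then $\xi'$ has the form (2).

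This implies Theorem 3. For fixed $q^*$, moving the lines to posture $q^*$ is a diffeomorphism of the space of lists. It respects (2) and turns this level set into the solution set of (1). The set of lists violating the theorem is semialgebraic, hence measurable, so Fubini's theorem applies.

*Complex coordinates.* Let $\mathbb D=\mathbb C[\varepsilon]/(\varepsilon^2)$. Represent $(\omega,v)$ by $-\tfrac i2(\omega+\varepsilon v)\cdot\boldsymbol\sigma$, where $\boldsymbol\sigma$ denotes the Pauli matrices. This identifies the complexification of $\mathfrak g$ with $\mathfrak{sl}_2(\mathbb D)$, and $\Phi_c$ with the substitution $\varepsilon\mapsto c\varepsilon$. Write
$$\exp(q_j\xi_j)=N_jD(w_j)N_j^{-1},\qquad D(w)=\operatorname{diag}(w,w^{-1}),\quad w_j=e^{-iq_j/2},$$
where $N_j$ represents a rigid motion and so lies in $SU(2)$ modulo $\varepsilon$. Then $F$ is a regular map from $(\mathbb C^*)^n$ to the six-dimensional variety $SL_2(\mathbb D)$.

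Fix four consecutive joints of the list and label them $1,\dots,4$. Put $M_j=N_j^{-1}N_{j+1}$, and index matrix entries by $\pm1$. The matrix $X=M_1D(w_2)M_2D(w_3)M_3$ has entries
$$X_{\alpha\beta}=\sum_{\gamma,\kappa=\pm1}M_1[\alpha,\gamma]\,M_2[\gamma,\kappa]\,M_3[\kappa,\beta]\,w_2^\gamma w_3^\kappa .$$
The two complex components of $w_2w_3X_{\alpha\beta}$ are polynomials of degree at most one in each of $w_2^2$ and $w_3^2$.

For almost every $\xi$, consecutive axes are skew and the following hold for every four consecutive joints.

- **G1.** All entries of the $M_j$ are units, written $M_j^0[\alpha,\gamma](1+\varepsilon\ell_j[\alpha,\gamma])$. The numbers $\nabla\ell_j=\sum_{\alpha,\gamma}\alpha\gamma\,\ell_j[\alpha,\gamma]$ are nonzero.
- **G2.** For each $\alpha,\beta$, the four numbers $\ell_{\alpha\beta}[\gamma,\kappa]=\ell_1[\alpha,\gamma]+\ell_2[\gamma,\kappa]+\ell_3[\kappa,\beta]$ are distinct.
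- **G3.** For each $\alpha,\beta$, the equation $X_{\alpha\beta}=0$ has two distinct nondegenerate solutions $(w_2^2,w_3^2)\in(\mathbb C^*)^2$.

Indeed, each condition holds on a nonempty Zariski open subset of $SL_2(\mathbb D)^3$. This is clear for G1. For G2 and G3, the $2\times2$ coefficient matrix of a given $X_{\alpha\beta}$ can be any invertible matrix over $\mathbb D$, and two general curves of bidegree $(1,1)$ meet transversally in two points of $(\mathbb C^*)^2$. Real rigid motions are Zariski dense in $SL_2(\mathbb D)$, so the conditions hold almost everywhere.

*Step 1: $X'_{\alpha\beta}$ vanishes at both solutions in G3.* Fix $\alpha,\beta$ and a solution $(w_2^0,w_3^0)$. Introduce $t\in\mathbb C$, $x\in\mathbb C^*$ and $y\in\mathbb D$ by
$$w_1^\alpha=\frac1t,\qquad w_4^\beta=\frac1{tx},\qquad X_{\alpha\beta}(w_2,w_3)=t^2y.$$
Let $Y$ be the variety defined by the last equation in the variables $t,x,y$ and all $w_j$ other than $w_1,w_4$. Restrict $(w_2,w_3)$ to the open set where $X_{\alpha\beta}$, as a map to $\mathbb D\cong\mathbb C^2$, has invertible differential. Then $t,x,y$ and the $n-4$ outer joint variables are local coordinates on $Y$. The dense part $t\neq0$ is an open subset of $(\mathbb C^*)^n$. Hence $Y$ is smooth and irreducible.

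The entries of $D(w_1)XD(w_4)$ in positions $(\alpha,\beta)$, $(\alpha,-\beta)$, $(-\alpha,\beta)$, $(-\alpha,-\beta)$ are
$$y/x,\qquad xX_{\alpha,-\beta},\qquad X_{-\alpha,\beta}/x,\qquad t^2xX_{-\alpha,-\beta}. \tag{17}$$
So $F$ extends regularly to $Y$. Let $H\subset Y$ be the hypersurface $t=0$, $(w_2,w_3)=(w_2^0,w_3^0)$. On $H$, the entries $X_{\alpha,-\beta}$ and $X_{-\alpha,\beta}$ are units because $\det X=1$. Thus (17) is an immersion of the three-dimensional space of pairs $(x,y)$.

Fix $(x,y)$ and set the outer joint variables to $1$. Each outer joint contributes to the right-trivialized differential of $F$ either its own twist or the image of that twist under a fixed automorphism. There are at least three outer joints, and real joint twists span $\mathfrak{sl}_2(\mathbb D)$ over $\mathbb C$. So for almost every choice of the outer axes, $F|_H$ has rank six at this point.

Let $V$ be the normalization of $SL_2(\mathbb D)$ in the function field of $Y$. Since $Y$ is smooth, $F$ factors as $Y\to V\to SL_2(\mathbb D)$, with the second map finite. The function field of $V$ is algebraically closed in that of $Y$. In characteristic zero this implies that the general fiber of $Y\to V$ is irreducible (the first Bertini theorem [14]). The image of $H$ in $V$ is dense, because it has dimension six. Thus the general fiber meets $H$.

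Almost every real posture $q^*$ lies on such a fiber and is a regular point of $F$. Near $q^*$, the fiber is the complexification of the real level set. Hence $F'$ is constant on the part of the fiber with $t\ne0$.

Approach a point of $H$ along this part. The outer joint variables converge in $\mathbb C^*$, so $D(w_1)X'D(w_4)$ stays bounded. Its $(\alpha,\beta)$ entry is $X'_{\alpha\beta}/(t^2x)$. Therefore $X'_{\alpha\beta}(w_2^0,w_3^0)=0$. There are finitely many choices of joints, signs and solutions, and the excluded sets of $\xi$ and $q^*$ do not depend on the model.

*Step 2: recovery of four axes.* The polynomials of bidegree at most $(1,1)$ that vanish at two distinct points form a two-dimensional space. By G2, the two components of $w_2w_3X_{\alpha\beta}$ are a basis of it. Let $m_j$ be the entrywise quotient of $M_j'$ by $M_j^0$. Step 1 gives $\lambda_{\alpha\beta},\mu_{\alpha\beta}\in\mathbb D$ with
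$$m_1[\alpha,\gamma]\,m_2[\gamma,\kappa]\,m_3[\kappa,\beta]=\lambda_{\alpha\beta}+\mu_{\alpha\beta}\,\ell_{\alpha\beta}[\gamma,\kappa]. \tag{18}$$

First work modulo $\varepsilon$. A matrix in $SU(2)$ with a zero entry has one in each row and each column. So if some $m_j$ had a zero entry, then for every $\alpha,\beta$ the left side of (18) would vanish for two pairs $(\gamma,\kappa)$. By G2 it would vanish for all four. This would give $X'=0$, contrary to $\det X'=1$. Hence no entry vanishes.

Still modulo $\varepsilon$, fix $\beta,\gamma$ and divide (18) for $\kappa=1$ by (18) for $\kappa=-1$. The quotient
$$\frac{\lambda_{\alpha\beta}+\mu_{\alpha\beta}(\ell_1[\alpha,\gamma]+s_+)}{\lambda_{\alpha\beta}+\mu_{\alpha\beta}(\ell_1[\alpha,\gamma]+s_-)},\qquad s_\pm=\ell_2[\gamma,\pm1]+\ell_3[\pm1,\beta],$$
is independent of $\alpha$. By G2, $s_+\ne s_-$, so the quotient equals $1$ exactly when $\mu_{\alpha\beta}=0$. If $\mu_{\alpha\beta}\ne0$ for one $\alpha$, the same thus holds for both. The quotient then determines $\lambda_{\alpha\beta}/\mu_{\alpha\beta}+\ell_1[\alpha,\gamma]$, which must be independent of $\alpha$ for each $\gamma$. This gives $\nabla\ell_1=0$, contrary to G1. Hence every $\mu_{\alpha\beta}$ is a multiple of $\varepsilon$.

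Over $\mathbb D$, the right side of (18) is now $\lambda_{\alpha\beta}(1+\varepsilon c_{\alpha\beta}\ell_{\alpha\beta}[\gamma,\kappa])$, with $\lambda_{\alpha\beta}$ a unit and $c_{\alpha\beta}\in\mathbb C$. Define $\ell_j'$ from $M_j'$ as in G1. On each side of (18), divide the $\varepsilon$-part by the constant part, multiply by $\gamma\kappa$, and sum over $\gamma,\kappa$. The result is $\nabla\ell_2'=c_{\alpha\beta}\nabla\ell_2$. So all $c_{\alpha\beta}$ equal one number $c$.

Consequently, the entrywise quotients $\rho_j=M_j'/\Phi_c(M_j)$ satisfy
$$\rho_1[\alpha,\gamma]\,\rho_2[\gamma,\kappa]\,\rho_3[\kappa,\beta]=\lambda_{\alpha\beta}.$$
Solving in turn for $\rho_1,\rho_2,\rho_3$, with the other indices fixed, gives $\rho_j[\alpha,\gamma]=d_j[\alpha]/d_{j+1}[\gamma]$ for suitable units $d_j[\pm1]$. In matrix form, $M_j'=\Delta_j\Phi_c(M_j)\Delta_{j+1}^{-1}$ with $\Delta_j$ diagonal and invertible. Therefore $\Gamma=N_j'\Delta_j\Phi_c(N_j)^{-1}$ is independent of $j$, and
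$$\xi_j'=\Gamma\,\Phi_c(\xi_j)\,\Gamma^{-1},\qquad j=1,\dots,4.$$

*Step 3: the whole chain.* The map $\Gamma\Phi_c(\cdot)\Gamma^{-1}$ is a Lie algebra homomorphism. It sends the skew pair $\xi_1,\xi_2$ to real twists, so by Proposition 1(i) it maps $\mathfrak g$ into $\mathfrak g$. Successive groups of four joints share a skew pair, and hence give the same homomorphism. One nonzero endomorphism of $\mathfrak g$ therefore sends every $\xi_j$ to $\xi_j'$. By Proposition 1(ii), the model has the form (2). ∎
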